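\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rel}{\operatorname{rel}}
\newcounter{step}

\begin{document}

\title{Thresholds for Exact Maximum-Likelihood Sequential Decoding of Random Convolutional Codes on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Below the cutoff rate, ordinary sequential decoding has bounded average cost per bit, but it does not always return the maximum-likelihood (ML) codeword. This paper determines the price of the ML guarantee for random time-varying binary convolutional codes on the Gaussian channel. The rate is fixed, the memory $m$ tends to infinity, and the information length $L$ satisfies $L/m\to\infty$ and $\ln L=o(m)$.

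We give a two-pass sequential decoder that, for all but a vanishing fraction of the codes, returns an ML codeword for every received vector. Two explicit signal-to-noise ratio (SNR) thresholds $\gamma_*<\gamma_1$ govern its effort. Above $\gamma_1$, it extends a bounded average number of nodes per trellis level. Between the thresholds, its second pass almost never leaves the candidate path, but its average effort is exponential in $m$, with an exponent that we determine.

Both thresholds and the exponent are optimal among searches guided by an admissible evaluation function that does not use encoder taps beyond the current level. Between the capacity limit and $\gamma_*$, every such search extends almost the whole Viterbi trellis with high probability. In that range, if learning parity with noise is hard and $L$ is polynomial in $m$, no decoder of any kind that is exact for almost all codes runs in polynomial time with constant probability. At every rate, $\gamma_*$ exceeds the cutoff-rate SNR. At rate $1/2$ the latter is $2.46$ dB, while $\gamma_*\approx4.66$ dB and $\gamma_1\approx5.2$ dB.
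\end{abstract}

\section{Introduction}

The Viterbi algorithm \cite{Vit} finds the ML codeword of an $(n,k,m)$ convolutional code by extending $2^{km}$ nodes per trellis level. A sequential decoder needs only a bounded average number of extensions per level when the rate is below the cutoff rate, and this limit is sharp \cite{Gal,JB,Ari}. However, it does not guarantee an ML output. We call a decoder \emph{exact} for a code if, whatever the received vector, it never outputs anything other than an ML codeword.

Exact sequential decoders include the generalized Dijkstra's algorithm (GDA) for block codes \cite{HHC} and the maximum-likelihood sequential decoding algorithm (MLSDA) for convolutional codes \cite{HCW}. Chen, Han, Hartmann and Wu \cite{CHHW} studied their average effort by large deviations and the Berry--Esseen inequality. In their rate-$1/2$ simulations, with $L\le100$, the MLSDA extended about one node per level at high SNR, for memory $16$ as well as for memory $6$.

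This behavior does not persist for long messages. Luo \cite{Luo} showed that the usual tests based on the likelihood of the whole sequence lose their advantage over the Viterbi algorithm as $L$ grows. He proposed a tentative decision followed by a local optimality test and a restricted Viterbi search, and proved that this is efficient when the code is fixed and the SNR tends to infinity. Early path elimination \cite{SCH} controls the effort but gives up exactness. For expander block codes at low noise, Xu and Hassibi \cite{XH} obtained exact decoding in expected polynomial time.

These works leave a basic question open. At a \emph{fixed} SNR, can exact decoding of long convolutional codes have an effort per bit that is independent of the memory, and if so, what takes the place of the cutoff rate? We answer this for the time-varying ensemble on the additive white Gaussian noise (AWGN) channel, with $L/m\to\infty$ and $\ln L=o(m)$. At each rate there are four values of the SNR per information bit $\gamma_b$,
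\[
\gamma_C<\gamma_0<\gamma_*<\gamma_1 .
\]
The first two correspond to capacity and the cutoff rate. The last two delimit three regimes.
\begin{itemize}
\item For $\gamma_b>\gamma_1$, a decoder that is exact for almost all codes makes $O(1)$ extensions per level on average (Theorem~\ref{thm:upper}).
\item For $\gamma_*<\gamma_b<\gamma_1$, its effort is typically still linear in $L$, but its mean is exponential in $m$. No search guided by a causal admissible evaluation function has a smaller exponent (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $\gamma_C<\gamma_b<\gamma_*$, every such search extends almost the entire trellis, even when its candidate is the transmitted codeword (Theorem~\ref{thm:lower}). Moreover, any fast decoder that is exact for almost all codes would yield a fast algorithm for learning parity with noise (Theorem~\ref{thm:lpn}).
\end{itemize}
Here ``admissible'' means that the value of a path is a lower bound on the metrics of its completions. ``Causal'' means that this value does not use the encoder taps of later levels. It may use the whole received vector and unlimited computation.

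Several ingredients come from earlier work. The architecture of the decoder follows \cite{Luo}. Bounding future metrics through distances from a seed codeword appears in \cite{HHC}, and is related to the optimality test of Taipale and Pursley \cite{TP}. Our distance condition is of the active-distance type of \cite{HJZZ}. The lower bounds use quiet planting, in the way that Bandeira, Kunisky and Wein \cite{BKW} used it for certification problems on random matrices. Here we plant a better codeword in the unexplored part of the trellis, while leaving nearly unchanged both the distribution of the code and the distribution of what the decoder has seen.

Section~\ref{sec:prob} defines the thresholds and proves two probabilistic lemmas. Section~\ref{sec:upper} describes and analyzes the decoder. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes. The Appendix collects the facts about the exponent.

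We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $h$ for the binary entropy in nats. The abbreviation w.h.p.\ means with probability $1-o(1)$ as $m\to\infty$. Implied constants may depend on $n$, $k$, the SNR and other fixed parameters.

\section{Probability Bound and Covering Lemma}
\label{sec:prob}

\subsection{Notation and definitions}

Fix integers $1\le k<n$, and put $R=k/n$ and $\kappa=R\ln2$. In all results,
\[
m\to\infty,\qquad L/m\to\infty,\qquad \ln L=o(m).
\]
Let $\Lambda=L+m$. An input consists of $u_1,\dots,u_L\in\F_2^k$, with $u_t=0$ for all other $t$. At level $t$, its \emph{window} is $U_t=(u_{t-m},\dots,u_t)$ and its \emph{state} is $(u_{t-m+1},\dots,u_t)$. A node is a level together with a state. The branch entering level $t$ has label $U_tG_t\in\F_2^n$. The code $G=(G_1,\dots,G_\Lambda)$ consists of independent uniform binary $k(m+1)\times n$ matrices. Each level from $m$ to $L$ has $2^{km}=e^{\kappa nm}$ nodes.

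The transmitted path $x$ has a uniformly random input. The received samples are $r_j=(-1)^{x_j}\mu+e_j$, with independent standard normal $e_j$. We put $\gamma_b=\mu^2/(2R)$, ignoring the vanishing rate loss of termination. Unless stated otherwise, probabilities are over the code, the message and the noise.

Let $y_j=\mathbf 1\{r_j<0\}$. A path $\pp$ from the start node, with label bits $c_j$, has the MLSDA metric
\[
\zeta(\pp)=\sum_j(y_j\oplus c_j)|r_j| .
\]
The ML codewords are the complete paths of least metric.

Fix a complete reference path $\hat x$ and put $\xi_j=(-1)^{\hat x_j}r_j$. Any path $\pp$ is described by the difference $w$ between its input and that of $\hat x$. Its labels differ from those of $\hat x$ by $W_tG_t$, where $W_t$ is the window of $w$. If $v_j$ are the bits of these differences, then $\zeta(\pp)$ exceeds the metric of the equally long prefix of $\hat x$ by
\[
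\rel(\pp)=\sum_jv_j\xi_j .
\]
We call this the \emph{relative metric}, and use it for path segments too. A \emph{detour} is a segment that leaves $\hat x$ and ends at its first return. It has at least $m+1$ branches, all with nonzero difference windows. When $\hat x=x$, the $\xi_j$ are i.i.d.\ $N(\mu,1)$ and independent of the code and the message.

\subsection{The thresholds}

Let $\xi\sim N(\mu,1)$. Define the Gilbert--Varshamov distance $\delta\in(0,1/2)$ and the number $z>0$ by
\[
h(\delta)=\ln2-\kappa,\qquad \Phi(-z)=\delta .
\]
The rate equals capacity at the amplitude $\mu_C$ for which $\E\ln(1+e^{-2\mu\xi})=h(\delta)$. It equals the cutoff rate at the amplitude $\mu_0>\mu_C$ for which $\ln(1+e^{-\mu^2/2})=h(\delta)$. The third threshold is
\begin{equation}\label{eq:mustar}
\mu_*=\varphi(z)/\delta .
\end{equation}
Its meaning comes from the identity
\begin{equation}\label{eq:quantile}
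\E\bigl[\xi\,\mathbf 1\{\xi<\mu-z\}\bigr]=\delta(\mu-\mu_*).
\end{equation}
Thus the lowest fraction $\delta$ of the samples has positive mean exactly when $\mu>\mu_*$.

For $\rho,\theta,\tau\ge0$, let
\begin{align*}
A(\rho,\theta)&=\ln\E\bigl[(1+e^{-\theta\xi/\rho})^\rho\bigr]-\rho h(\delta),\\
B(\theta,\tau)&=\ln\E\bigl[e^{(\tau-\theta\xi)^+}\bigr]-\tau\delta ,
\end{align*}
with $A(0,\theta)$ defined by continuity. Call $(\rho,\theta,\tau)$ \emph{feasible} if $\rho\le1$, $A(\rho,\theta)\le0$ and $B(\theta,\tau)\le0$. Call it \emph{strict} if, in addition, its entries are positive and $A$ and $B$ are negative. The complexity exponent is
\begin{equation}\label{eq:E}
\cE(\mu)=\min_{(\rho,\theta,\tau)\ \rm feasible}\bigl\{\kappa(1-\rho)+B(\theta,\tau)\bigr\}.
\end{equation}
Proposition~\ref{prop:E} in the Appendix shows that $\mu_0<\mu_*$, and that there is a finite $\mu_1>\mu_*$ such that
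\[
0<\cE(\mu)<\kappa\quad(\mu_*<\mu<\mu_1),\qquad \cE(\mu)<0\quad(\mu>\mu_1).
\]
The values $\gamma_C,\gamma_0,\gamma_*,\gamma_1$ correspond to $\mu_C,\mu_0,\mu_*,\mu_1$.

\subsection{Two lemmas}

The first lemma is the standard Gallager--Viterbi estimate \cite{Gal,Vit} in our notation. Let $\cM$ be the event that every detour from $x$ has positive relative metric. On $\cM$, the transmitted path is the unique ML path.

\begin{lemma}\label{lem:gal}
Take $\hat x=x$, $0<\rho\le1$ and $\theta\ge0$. For a fixed family of at most $2^{k(\ell-i)}$ difference segments on the same $\ell$ levels, all of whose windows are nonzero,
\begin{equation}\label{eq:gal}
\E\Bigl[\Bigl(\sum_{\pp}e^{-\theta\rel(\pp)/\rho}\Bigr)^\rho\Bigr]\le e^{n\ell A(\rho,\theta)-ni\rho\kappa}.
\end{equation}
Moreover, $\Pr(\cM^c)=o(1)$ if $\mu>\mu_C$, and $\Pr(\cM^c)\le2^{-km}e^{-\Omega(m)}$ if $\mu>\mu_0$.
\end{lemma}

\begin{IEEEproof}
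The difference labels of each segment are uniform. Given the noise, Jensen's inequality bounds the expectation over the code by
\[
2^{\rho k(\ell-i)}\prod_j\Bigl(\frac{1+e^{-\theta\xi_j/\rho}}2\Bigr)^\rho .
\]
Averaging over the noise gives \eqref{eq:gal}.

At most $2^{k(\ell-m)}$ detours of length $\ell$ start at a given level. Hence
\[
\Pr(\cM^c)\le\Lambda\,2^{-\rho km}\sum_{\ell>m}e^{n\ell A(\rho,\theta)} .
\]
For $\mu>\mu_C$, Proposition~\ref{prop:E}(b) supplies a pair with $A(\rho,\theta)<0$. For $\mu>\mu_0$, we have $A(1,\mu)<0$.
\end{IEEEproof}

The second lemma is a soft-covering statement, in the sense of Wyner \cite{Wyn}, for paths in a trellis.

\begin{lemma}\label{lem:cover}
Fix $0<\epsilon<1$ and $0\le I<\kappa$, and let $F=\Theta(m)$. Regard $w_1,\dots,w_F$ as free and all other inputs $w_t$ as fixed. Let $\cA\subseteq(\epsilon m,F+m-\epsilon m]$ be a set of levels with
\begin{equation}\label{eq:room}
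I|\cA|\le(\kappa-\epsilon)F .
\end{equation}
Let $\pi$ be a product distribution on label sequences $v=(v_t)_{t\in\cA}$, whose factors have densities $p_t$ relative to the uniform distribution on $\F_2^n$. Suppose that $\pi(\cT)=1-o(1)$ for a set $\cT$ such that, uniformly over $v\in\cT$ and intervals $J$,
\begin{equation}\label{eq:typ}
\sum_{t\in J\cap\cA}\ln p_t(v_t)\le nI|J\cap\cA|+o(m).
\end{equation}
\begin{enumerate}
\item[(a)] For uniform $G$, w.h.p.\ some choice of the free inputs gives $(W_tG_t)_{t\in\cA}\in\cT$.
\item[(b)] Draw the free inputs uniformly and, independently, draw $v\sim\pi$. Then draw $G$ uniformly subject to $W_tG_t=v_t$ for every $t\in\cA$ with $W_t\ne0$. W.h.p.\ all windows on $\cA$ are nonzero, and the law of $G$ is within $o(1)$ of uniform in total variation.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
With the free inputs uniform, put
\[
Z(G)=\E_w\Bigl[\mathbf 1\{(W_tG_t)_{t\in\cA}\in\cT\}\prod_{t\in\cA}\mathbf 1\{W_t\ne0\}\,p_t(W_tG_t)\Bigr].
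\]
Each window on $\cA$ contains $\Omega(m)$ free inputs, so w.h.p.\ none is zero. Thus $\E Z=1-o(1)$ for uniform $G$.

For the second moment, take two independent inputs $w,w'$, and let $\mathcal O$ be the set of $t\in[1,F+m]$ with $W_t=W'_t$. Distinct nonzero binary vectors are linearly independent, so their images under $G_t$ are independent and uniform. After dropping the second indicator of $\cT$, the term of $\E Z^2$ belonging to $(w,w')$ is therefore at most
\begin{equation}\label{eq:pair}
\E_{v\sim\pi}\Bigl[\mathbf 1\{v\in\cT\}\prod_{t\in\mathcal O\cap\cA}p_t(v_t)\Bigr].
\end{equation}
By \eqref{eq:room} and \eqref{eq:typ}, the pairs with $w=w'$ contribute at most $2^{-kF}e^{nI|\cA|+o(m)}=o(1)$.

Suppose $w\ne w'$. Each maximal interval $J$ of $\mathcal O$ comes from a maximal interval $J'\subset[1,F]$ on which the inputs agree. We have $|J'|=|J|$ if $J$ contains $1$ or $F+m$, and $|J'|=|J|+m$ otherwise. Different intervals $J$ give disjoint intervals $J'$. If $J$ meets $\cA$, then $|J'|\ge\epsilon m$. By \eqref{eq:typ}, each such $J$ contributes a factor of at most $e^{nI|J'|+o(m)}$ to \eqref{eq:pair}.

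The inputs agree on a prescribed family of disjoint intervals with probability $\prod e^{-n\kappa|J'|}$. Summing over all families of intervals of length at least $\epsilon m$, including the empty family, gives
\[
\E Z^2\le o(1)+\bigl(1+e^{-n(\kappa-I)\epsilon m+o(m)}\bigr)^{F^2}=1+o(1).
\]
Hence $\E|Z-1|\to0$. In particular $Z>0$ w.h.p., which proves (a). The law in (b) has density at least $Z$, so its distance from uniform is at most $\E(1-Z)^+=o(1)$.
\end{IEEEproof}

In every application, \eqref{eq:typ} comes from the law of large numbers in the following form: w.h.p.\ all partial sums of $O(m)$ i.i.d.\ integrable variables lie within $o(m)$ of their means.

\section{Analysis of the Computational Effort of a Seeded MLSDA}
\label{sec:upper}

\subsection{A distance condition}

Put
\[
\Delta=\frac{3\ln\Lambda}{\ln((1-\delta)/\delta)}=o(m).
\]
Call a code \emph{regular} if every segment of $\ell$ branches that has only nonzero windows and ends in the zero state has Hamming weight at least $\delta n\ell-\Delta$. This condition involves neither the channel nor the received vector.

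\begin{lemma}\label{lem:reg}
A random code is regular with probability at least $1-1/\Lambda$.
\end{lemma}

\begin{IEEEproof}
Let $q=\delta/(1-\delta)$. By Chernoff's inequality, a fixed segment violates the condition with probability at most
\[
q^{\Delta-\delta n\ell}\Bigl(\frac{1+q}2\Bigr)^{n\ell}=\Lambda^{-3}2^{-k\ell}.
\]
There are at most $2^{k\ell}$ such segments on a given interval, and at most $\Lambda^2$ intervals.
\end{IEEEproof}

\subsection{Description of the algorithm}

Assume $\mu>\mu_0$, so that $\kappa_0=\ln2-\ln(1+e^{-\mu^2/2})$ exceeds $\kappa$. Fix $\beta\in(\kappa,\kappa_0)$ and a parameter $\lambda>0$.

The decoder first finds a complete path $\hat x$, called the \emph{seed}. The \emph{return time} $d\in\{0,\dots,m\}$ of a node is the least number of branches from it to the seed. At a node with return time $d$, the last $m-d$ difference inputs vanish. So there are at most $2^{kd}$ such nodes at any level.

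\begin{list}{Step~\arabic{step}.}{\usecounter{step}\setlength{\labelwidth}{1.3cm}\setlength{\leftmargin}{1.7cm}}
\item Run the stack algorithm \cite{Jel} on the code tree, always extending the path of largest score. A label bit $c$ received as $r$ scores
\[
\ln\frac2{1+e^{-\mu(-1)^cr}}-\beta .
\]
Let $\hat x$ be the first complete path to reach the top of the stack. If none has done so after $M=\lceil e^{(\kappa+\beta)nm/2}\rceil$ extensions, let $\hat x$ be the all-zero path.

\item With $\xi_j=(-1)^{\hat x_j}r_j$, compute
\[
Y_t=\sum_{j\ {\rm in\ branch}\ t}\bigl[\lambda\delta-(\lambda-\xi_j)^+\bigr].
\]
Starting from $\psi(\Lambda,0)=0$, define backwards
\begin{align}
\psi(t,d)&=-\lambda\Delta+\min_{t+d\le s\le\Lambda}\{Y_{t+1}+\dots+Y_s+\psi(s,0)\}\quad(d\ge1),\label{eq:psi}\\
\psi(t,0)&=\min\{\psi(t+1,0),\ \psi(t,m+1)\}.\label{eq:psi0}
\end{align}
An empty minimum is $+\infty$.

\item Search the trellis level by level, keeping one path of least metric into each node reached. If this path $\pp$ ends at level $t$ with return time $d$, extend it only when
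\begin{equation}\label{eq:test}
\rel(\pp)+\psi(t,d)\le0 .
\end{equation}
Output the path kept at the goal node.
\end{list}

The nodes of the seed always pass \eqref{eq:test}, because $\psi(t,0)\le0$. Step~2 takes $O(L)$ arithmetic operations. Indeed, store the prefix sums $\Sigma_s=Y_1+\dots+Y_s$ and the suffix minima of $\Sigma_s+\psi(s,0)$. Any value $\psi(t,d)$ is then available in $O(1)$ operations.

For $\lambda=0$ and $d\ge1$, the value $\psi(t,d)$ would be the sum of $\min(\xi_j,0)$ over all remaining positions, and \eqref{eq:test} would be the event analyzed in \cite{CHHW}. That sum decreases linearly with the remaining length. When $\mu>\mu_*$, a suitable $\lambda>0$ gives $Y_t$ a positive mean, and the remote future no longer matters.

\subsection{Analysis of the computational effort}

Let $X$ be the number of nodes off the seed that are extended in Step~3. That step makes $\Lambda+X$ extensions in all.

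\begin{theorem}[Complexity of the seeded MLSDA]\label{thm:upper}
Let $\mu>\mu_*$ and $\epsilon>0$. There is a $\lambda>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every regular code and every received vector, the output is an ML codeword.
\item[(b)] Step~1 makes $O(L)$ extensions on average, and $\Pr(X>0)\le e^{-\Omega(m)}$.
\item[(c)] If $\mu>\mu_1$, then $\E X\le e^{-\Omega(m)}$. Hence the average number of extensions per level is bounded independently of $m$ and $L$.
\item[(d)] If $\mu<\mu_1$, then $\E X\le e^{nm(\cE(\mu)+\epsilon)}$ for all large $m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Exactness.} For a bit $v_j$ we have $v_j\xi_j\ge\lambda v_j-(\lambda-\xi_j)^+$. Consider a segment from level $t$ to level $s$ that has nonzero difference windows and ends on the seed. By regularity, its relative metric is at least $Y_{t+1}+\dots+Y_s-\lambda\Delta$.

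A continuation from a node with return time $d\ge1$ starts with such a segment, of length at least $d$. A continuation from a node of the seed starts with either a branch of the seed or a detour. Backward induction in \eqref{eq:psi} and \eqref{eq:psi0} shows that $\psi(t,d)$ is a lower bound on the relative metric of every continuation to the goal node.

An ML path has relative metric at most zero, so all its prefixes satisfy \eqref{eq:test}. Each of these prefixes has least metric among the paths into its node. By forward induction, Step~3 reaches every node of the ML path with that least metric. This proves (a).

\emph{The first pass.} This part is the classical cutoff-rate argument. Call a path \emph{simple} if it follows $x$ to some level $s$, leaves it, and continues for $\ell\ge1$ branches without meeting $x$ again before its last node.

Suppose a simple path reaches the top of the stack. At that moment the stack contains a prefix of $x$ of some length $s+\ell'$, with $\ell'\ge1$, whose score is no larger. For a uniform label bit, the mean of $e^{\rm score}$ is $e^{-\beta}$, whatever the received sample. For a transmitted bit, the mean of $e^{-\rm score}$ is $e^{\beta-\kappa_0}$. By Markov's inequality, the simple path reaches the top with probability at most
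\[
e^{-\beta n\ell}\sum_{\ell'\ge1}e^{-(\kappa_0-\beta)n\ell'}=O(e^{-\beta n\ell}).
\]
For given $s$ and $\ell$ there are at most $e^{\kappa n\ell}$ simple paths. So, on average, $O(L)$ simple paths reach the top.

The simple paths that complete a detour have $\ell>m$, and there are at most $e^{\kappa n(\ell-m)}$ of them for given $s$ and $\ell$. The probability that any of them reaches the top is $O(Le^{-\beta nm})$. If none does, only simple paths and prefixes of $x$ are extended, and the seed is $x$ unless the limit $M$ is reached. The mean effort is therefore $O(L)+O(MLe^{-\beta nm})=O(L)$, and
\begin{equation}\label{eq:seed}
\Pr(\hat x\ne x)=O(Le^{-\beta nm})+O(L/M)\le2^{-km}e^{-\Omega(m)}.
\end{equation}

\emph{The second pass.} Always $X\le\Lambda2^{km}$. By \eqref{eq:seed} and Lemma~\ref{lem:gal}, the event $\{\hat x\ne x\}\cup\cM^c$ contributes at most $e^{-\Omega(m)}$ to $\E X$ and to $\Pr(X>0)$. From now on, compute $\xi$, $\psi$ and $\rel$ relative to $x$.

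Choose a strict triple $(\rho,\theta,\tau)$, which exists by Proposition~\ref{prop:E}(c). Put $\lambda=\tau/\theta$ and $B=B(\theta,\tau)<0$. Then $\E e^{-\theta Y_t}=e^{nB}$. The numbers $q_t=\E e^{-\theta\psi(t,0)}$ are nonincreasing in $t$, and $q_\Lambda=1$. Since $\psi(s,0)$ depends only on samples after level $s$, \eqref{eq:psi} gives, for $d\ge1$,
\[
\E e^{-\theta\psi(t,d)}\le e^{\tau\Delta}\sum_{s=t+d}^{\Lambda}e^{n(s-t)B}q_s\le q_{t+1}e^{ndB+o(m)} .
\]
Now \eqref{eq:psi0} gives $q_t\le q_{t+1}(1+e^{-\Omega(m)})$. As $\Lambda=e^{o(m)}$, all $q_t$ are at most $2$ for large $m$. Consequently
\begin{equation}\label{eq:future}
\E e^{-\theta\psi(t,d)}\le e^{ndB+o(m)} .
\end{equation}

For $1\le d\le m$, put
\[
S_{t,d}=\sum_{\pp}e^{-\theta[\rel(\pp)+\psi(t,d)]/\rho},
\]
where $\pp$ runs over the simple paths that end at level $t$ with return time $d$. Let $X_{t,d}$ count the nodes at which some such path satisfies \eqref{eq:test}. On $\cM$, replacing the completed detours of a path by the corresponding parts of $x$ can only lower its metric. Hence $X\le\sum_{t,d}X_{t,d}$ on $\{\hat x=x\}\cap\cM$. Since $X_{t,d}\le\min\{2^{kd},S_{t,d}\}$,
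\begin{equation}\label{eq:interp}
\mathbf 1\{X_{t,d}>0\}\le S_{t,d}^\rho,\qquad X_{t,d}\le2^{kd(1-\rho)}S_{t,d}^\rho .
\end{equation}

Split $S_{t,d}$ according to the number $\ell$ of branches off $x$, and use the subadditivity of $s\mapsto s^\rho$. Lemma~\ref{lem:gal} applies to each part with $i=m-d$. The relative metrics are independent of $\psi(t,d)$, and $A(\rho,\theta)<0$. Together with \eqref{eq:future}, this yields
\[
\E S_{t,d}^\rho\le\exp\{ndB-n(m-d)\rho\kappa+o(m)\}\le e^{-\Omega(m)} .
\]
There are $e^{o(m)}$ pairs $(t,d)$, so the first inequality in \eqref{eq:interp} proves (b). The second gives
\[
\E X\le e^{-\Omega(m)}+\max_{1\le d\le m}\exp\bigl\{nd[\kappa(1-\rho)+B]-n(m-d)\rho\kappa+o(m)\bigr\}.
\]
By Proposition~\ref{prop:E}(c), the strict triple can be chosen with $\kappa(1-\rho)+B$ arbitrarily close to $\cE(\mu)$. This proves (c) and (d).
\end{IEEEproof}

\section{Analysis of the Unavoidable Computational Effort}
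\label{sec:lower}

\subsection{Notation and definitions}

Throughout this section, $\cG=\cG_m$ is a set of codes with $\Pr(G\in\cG)\to1$. Nothing is required of a decoder on other codes.

An evaluation function $f$ is \emph{causal} if, for a path $\pp$ ending at level $t$, the value $f(\pp)$ is a measurable function of
\begin{itemize}
\item the path $\pp$ and the matrices $G_1,\dots,G_t$,
\item the entire received vector, and
\item the entire input and label sequences of a seed.
\end{itemize}
It is \emph{admissible} on $\cG$ if, for every $G\in\cG$, every received vector and every choice of a complete path as the seed, $f(\pp)$ is at most the metric of every complete path with prefix $\pp$. Thus $f$ may rely on any property that almost all codes share.

A search generates paths by successive extensions from the start node, in any order. It is \emph{guided by $f$} if, when it stops, each incomplete path $\pp$ that was generated but not extended meets one of two conditions:
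\begin{enumerate}
\item[(i)] $f(\pp)$ is at least the metric of the output codeword;
\item[(ii)] another path into the same node, of no larger metric, was extended or satisfies (i).
\end{enumerate}
The MLSDA is such a search, with $f=\zeta$. So is Step~3 above, with $f(\pp)=\zeta(\hat x)+\rel(\pp)+\psi(t,d)$, which is causal and is admissible on the regular codes.

\subsection{Lower bounds for sequential searches}

\begin{theorem}[Optimality of the thresholds and the exponent]\label{thm:lower}
Let $f$ be causal and admissible on $\cG$. Let $N_f$ be the number of distinct nodes extended by a search guided by $f$. The seed $\hat x$ may be supplied at no cost by any procedure, including one that knows $x$.
\begin{enumerate}
\item[(a)] If $\mu_C<\mu<\mu_*$ and $\Pr(\hat x\ne x)=o(1)$, then w.h.p.\ $N_f=(1-o(1))L\,2^{km}$.
\item[(b)] If $\mu_*<\mu<\mu_1$ and $\Pr(\hat x\ne x)=O(2^{-km})$, then
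\[
\E\bigl[N_f\,\mathbf 1\{G\in\cG\}\bigr]\ge L\,e^{nm(\cE(\mu)-o(1))}.
\]
\end{enumerate}
\end{theorem}

Evaluate $f$ with the seed $x$. Call a node \emph{open} if $f(\pp)<\zeta(x)$ for every prefix $\pp$ of every least-metric path into it, the whole path included.

On $\{\hat x=x\}\cap\cM$, the search extends every open node other than the goal node. To see this, follow the nodes of a least-metric path into the open node. No least-metric path into any of them satisfies (i). So once such a path is generated, one such path must be extended. This generates a least-metric path into the next node. It therefore suffices to count open nodes.

Let $Q$ be a law of a pair $(\xi,v)\in\mathbb R\times\{0,1\}$. Write $D(Q)$ for the relative entropy of its first marginal with respect to $N(\mu,1)$. We consider only laws with $D(Q)<\infty$, under which $\xi$ is integrable. Put
\[
c(Q)=\E_Q[v\xi],\qquad g(Q)=H_Q(v\mid\xi)-h(\delta),
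\]
where $H_Q$ denotes conditional entropy.

\begin{lemma}\label{lem:plant}
Suppose that laws $Q_1,Q_2$ and numbers $\ell_1>0$, $\ell_2\ge1$ satisfy
\begin{equation}\label{eq:primal}
\ell_1g(Q_1)>\kappa,\qquad \ell_1c(Q_1)+\ell_2c(Q_2)<0,\qquad \delta<\E_{Q_2}v\le\tfrac12 .
\end{equation}
Put $T_i=\lceil\ell_im\rceil$ and $D=\ell_1D(Q_1)+\ell_2D(Q_2)$. Then, uniformly for $T_1\le t\le L-T_2$, a uniformly random node at level $t$ satisfies
\[
\Pr(\text{the node is open and }G\in\cG)\ge e^{-nmD-o(m)} .
\]
If $D=0$, this probability is $1-o(1)$.
\end{lemma}

\begin{IEEEproof}
Fix a small $\epsilon>0$. The constants in $O(\epsilon m)$ below do not depend on $\epsilon$. Choose the difference inputs $w_i$, $t-m<i\le t+T_2-m$, uniformly at random, and let the later ones be zero. The first $m$ of them form a uniform difference state $S$, which specifies our node. The others specify a continuation that has rejoined $x$ by level $t+T_2$.

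We compare two experiments. In both, the transmitted input $u$ is uniform and $r_j=(-1)^{x_j}\xi_j$, where the $\xi_j$ are independent. They follow the first marginal of $Q_1$ on levels $(t-T_1,t]$, that of $Q_2$ on $(t,t+T_2]$, and $N(\mu,1)$ elsewhere. On the levels $\cA_2=(t,t+T_2-\epsilon m]$ we also draw bits $v_j\sim Q_2(\cdot\mid\xi_j)$.
\begin{itemize}
\item In the \emph{tilted} experiment, $G$ is uniform and independent of these choices.
\item In the \emph{planted} experiment, $G$ is uniform subject to the continuation having difference labels $v$ at those levels of $\cA_2$ where its difference window is nonzero.
\end{itemize}
In each case $x$ is the encoding of $u$ by $G$.

\emph{1) The node has a cheap past.} In both experiments $G_1,\dots,G_t$ are uniform and independent of $(S,\xi)$. Condition on $(S,\xi)$. Consider the paths that follow $x$ to level $t-T_1$ and end in the difference state $S$. They have $F=T_1-m$ free inputs. After shifting the levels, apply Lemma~\ref{lem:cover}(a) with
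\[
\cA=(t-T_1+\epsilon m,\,t-\epsilon m],\qquad \pi=\prod_jQ_1(\cdot\mid\xi_j),\qquad I=\kappa-g(Q_1).
\]
Here $I=\ln2-H_{Q_1}(v\mid\xi)\ge0$. The first condition in \eqref{eq:primal} reads $I\ell_1<\kappa(\ell_1-1)$. It gives $\ell_1>1$, $I<\kappa$ and, for small $\epsilon$, condition \eqref{eq:room}.

Let $\cT$ consist of the label sequences that satisfy \eqref{eq:typ} and have relative metric at most $n|\cA|c(Q_1)+o(m)$. By the law of large numbers under $Q_1$ and Markov's inequality, $\pi(\cT)=1-o(1)$ outside a set of noise vectors of probability $o(1)$. The $O(\epsilon m)$ omitted levels contribute at most the sum of their $|\xi_j|$. So w.h.p.\ some path into the node has relative metric at most $nm\ell_1c(Q_1)+O(\epsilon m)$.

\emph{2) In the planted experiment the node is open.} Averaged over the noise, the planted bits are i.i.d.\ with mean $\delta_2=\E_{Q_2}v$, and they are independent of $w$. Apply Lemma~\ref{lem:cover}(b) with $F=T_2$, the set $\cA_2$, and $I=\ln2-h(\delta_2)<\kappa$. Condition \eqref{eq:room} holds for small $\epsilon$, since $|\cA_2|\le F$. Thus the planted code is nearly uniform, and it belongs to $\cG$ w.h.p.

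The continuation has relative metric at most $nm\ell_2c(Q_2)+O(\epsilon m)$ w.h.p. For small $\epsilon$, part~1 and \eqref{eq:primal} show that every least-metric path into the node, followed by this continuation, has metric less than $\zeta(x)$. By admissibility, the node is open w.h.p.

\emph{3) The evaluation function cannot tell the experiments apart.} By causality, whether the node is open depends only on
\begin{equation}\label{eq:view}
(u,\ x,\ \xi,\ S,\ G_1,\dots,G_t).
\end{equation}
The tuple $(u,\xi,w,v,G_1,\dots,G_t)$ has the same law in both experiments. Given this tuple, the labels $U_iG_i$ with $i>t$ are independent. If $W_i\ne0$ and $U_i\ne W_i$, prescribing $W_iG_i$ does not alter the law of $U_iG_i$. For $i\in\cA_2$ the window $U_i$ is uniform, so $U_i=W_i$ has probability $2^{-k(m+1)}$.

The two laws of \eqref{eq:view} therefore differ by $O(m2^{-km})$ in total variation. Hence the node is open w.h.p.\ in the tilted experiment as well. There, too, $G\in\cG$ w.h.p.

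\emph{4) Removing the tilt.} If $D=0$, the tilted experiment is the true one. In general, the log-likelihood ratio of the tilted noise to the true noise is at most $nmD+o(m)$ w.h.p.\ under the tilted law. So an event of tilted probability $1-o(1)$ has true probability at least $e^{-nmD-o(m)}$. None of these estimates depends on $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
(a) Since $\mu<\mu_*$, identity \eqref{eq:quantile} and continuity give a number $\lambda'$ slightly above $\mu-z$ such that
\begin{equation}\label{eq:lam}
\delta<\Pr(\xi<\lambda')<\tfrac12,\qquad \E\bigl[\xi\,\mathbf 1\{\xi<\lambda'\}\bigr]<0 .
\end{equation}
Give both $Q_1$ and $Q_2$ the true noise marginal. Under $Q_1$, let $v$ be an independent fair bit, so that $g(Q_1)=\kappa$. Under $Q_2$, let $v=\mathbf 1\{\xi<\lambda'\}$. Then \eqref{eq:primal} holds with $\ell_1=2$ and $\ell_2$ large, and $D=0$.

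By Lemma~\ref{lem:plant} and $L/m\to\infty$, the expected fraction of trellis nodes that are not open tends to zero. Markov's inequality and Lemma~\ref{lem:gal} complete the proof.

(b) Let $0<\cE'<\cE(\mu)$. Proposition~\ref{prop:dual} provides a solution of \eqref{eq:primal} with $D<\kappa-\cE'$. By Lemma~\ref{lem:plant}, the expected number of open nodes, counted on $\{G\in\cG\}$, is at least $Le^{nm\cE'-o(m)}$. The event $\{\hat x\ne x\}\cup\cM^c$ has probability $O(2^{-km})$, so it accounts for only $O(L)$ of this expectation. Now let $\cE'$ increase to $\cE(\mu)$.
\end{IEEEproof}

\subsection{A lower bound for arbitrary algorithms}

A general algorithm may read all the taps and exploit linearity. We show that, under a standard assumption, this does not move $\gamma_*$.

In the decision problem of \emph{learning parity with noise} (LPN), one receives samples $(\mathbf a,\sigma)$ with independent uniform binary vectors $\mathbf a$. In the \emph{parity} case, $\sigma=\langle\mathbf s,\mathbf a\rangle\oplus e$, where $\mathbf s$ is a common uniform secret and the bits $e$ are independent with mean $\eta$. In the \emph{uniform} case, the bits $\sigma$ are independent and fair. The advantage of a test is the difference between its acceptance probabilities in the two cases.

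The LPN assumption says that, for every fixed $\eta\in(0,1/2)$, polynomial-time tests have vanishing advantage; see \cite{BFKL,BKWa}. We need it only when the number of samples is linear in the dimension.

Below, an algorithm accesses the received samples by reading their binary digits, and $\mu$ is a constant known to any precision.

\begin{theorem}[Hardness below $\gamma_*$]\label{thm:lpn}
Let $\mu_C<\mu<\mu_*$. There are constants $\eta,\epsilon\in(0,1/2)$ and an integer $K$ with the following property. Suppose an algorithm with input $(G,r)$ is exact for every $G\in\cG$, and halts within $T=T(m)$ steps with probability at least a constant $\alpha>0$. Then LPN with noise rate $\eta$, dimension $k\lceil\epsilon m\rceil$ and at most $nm$ samples has a test with advantage at least $\alpha/K-o(1)$ and running time polynomial in $T$ and $L$.
\end{theorem}

In particular, if $L$ is polynomial in $m$, the LPN assumption excludes polynomial $T$. By Markov's inequality it also excludes polynomial average time.

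\begin{IEEEproof}
Choose a rational $\lambda'$ satisfying \eqref{eq:lam}. Let $v=\mathbf 1\{\xi<\lambda'\}\oplus e$, where $e$ is an independent bit of mean $\eta$. For small $\eta>0$, we still have $\delta<\E v<1/2$ and $c=\E[v\xi]<0$. Choose $\epsilon$ small and then $K$ large, so that
\begin{equation}\label{eq:gain}
K(1-\epsilon)c+(2+K\epsilon)\E|\xi|<0 .
\end{equation}
Put $b=\lceil\epsilon m\rceil$ and $F=(K+1)m$. For $1\le i\le K$, define
\[
\Gamma_i=(im,\ im+b],\qquad \cA_i=(im+b,\ (i+1)m].
\]
A window at a level of $\cA_i$ contains all the input positions of $\Gamma_i$ and none from any other $\Gamma_{i'}$. Let $\cA=\bigcup_i\cA_i$.

\emph{Construction.} Take $K$ independent LPN instances, each of dimension $kb$ with $n(m-b)$ samples. Suppose that either all are parity instances or all are uniform. We think of the $i$th secret as the part of a difference input $w$ on $\Gamma_i$. Choose the other inputs among $w_1,\dots,w_F$ uniformly, and set all remaining inputs to zero. Draw i.i.d.\ samples $\xi_j\sim N(\mu,1)$.

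For $t\in\cA_i$, let $W_t^\circ$ be the known part of $W_t$, namely the part outside $\Gamma_i$. W.h.p.\ all these vectors are nonzero, and we reject if they are not. Each code position $j$ in branch $t$ corresponds to a column of $G_t$. Build this column from a fresh sample $(\mathbf a,\sigma)$ of the $i$th instance. Its coordinates belonging to $\Gamma_i$ are $\mathbf a$. Its other coordinates form a vector $\mathbf a^\circ$, chosen uniformly subject to
\[
\langle W_t^\circ,\mathbf a^\circ\rangle=\sigma\oplus\mathbf 1\{\xi_j<\lambda'\}.
\]
Choose $G_t$ uniformly for $t\notin\cA$.

Encode a uniform message into $x$, and set $r_j=(-1)^{x_j}\xi_j$. Run the decoder for $T$ steps, and accept if it outputs $x$. The required digits of the Gaussian samples can be generated in polynomial time with total variation error $o(1)$.

\emph{Uniform instances.} Given $w$ and $\xi$, all columns are independent and uniform. The decoder therefore faces the true ensemble and channel. By Lemma~\ref{lem:gal}, the test accepts with probability at least $\alpha-o(1)$.

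\emph{Parity instances.} A constructed column has inner product
\[
v_j=\mathbf 1\{\xi_j<\lambda'\}\oplus e_j
\]
with $W_t$. Given $w$, $\xi$ and the bits $e_j$, the columns are independent and uniform subject to these equations. Averaged over $\xi$ and the $e_j$, the bits $v_j$ are i.i.d.\ and independent of $w$. We have $\cA\subset(m,F]$ and $I=\ln2-h(\E v)<\kappa$. So Lemma~\ref{lem:cover}(b), applied with a sufficiently small constant in place of its $\epsilon$, shows that $G\in\cG$ w.h.p.

By the law of large numbers, the complete path with difference input $w$ has relative metric at most
\[
nm\bigl[K(1-\epsilon)c+(2+K\epsilon)\E|\xi|\bigr]+o(m)
\]
w.h.p. This is negative by \eqref{eq:gain}. Then $x$ is not an ML codeword, and an exact decoder cannot output it. The test accepts with probability $o(1)$.

\emph{A single instance.} Place the given instance at a uniformly chosen index $i$. Generate parity instances for the smaller indices and uniform instances for the larger ones. The differences of acceptance probabilities telescope, so the advantage is at least $\alpha/K-o(1)$.
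\end{IEEEproof}

\subsection{Numerical results}

The quantities needed to evaluate the thresholds include
\begin{align*}
A(1,\theta)&=\ln\bigl(1+e^{\theta^2/2-\theta\mu}\bigr)-h(\delta),\\
B(\theta,\theta\lambda)&=\ln\bigl[\Phi(\mu-\lambda)+e^{\theta(\lambda-\mu)+\theta^2/2}\,\Phi(\lambda-\mu+\theta)\bigr]-\theta\lambda\delta .
\end{align*}
For $R=1/2$, we have $\delta\approx0.110$ and $\mu_*\approx1.709$. The exponent vanishes at $\mu_1\approx1.82$, with $\rho=1$, $\theta\approx0.57$ and $\lambda\approx0.45$. The corresponding SNRs are as follows. These rounded values are not used in any proof.
\begin{center}
\begin{tabular}{lcr}
\hline
Capacity & $\gamma_C$ & $0.19$ dB\\
Cutoff rate of ordinary sequential decoding & $\gamma_0$ & $2.46$ dB\\
Exact decoding, typical effort & $\gamma_*$ & $4.66$ dB\\
Exact decoding by causal search, average effort & $\gamma_1$ & $5.2$ dB\\
\hline
\end{tabular}
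\end{center}

\section{Conclusions}
\label{sec:con}

For random time-varying convolutional codes with $L/m\to\infty$ and $\ln L=o(m)$, an exact ML decision can be obtained at a fixed SNR with a bounded average number of extensions per level. The SNR needed is strictly larger than for ordinary sequential decoding.

Between $\gamma_0$ and $\gamma_*$, the stack algorithm finds the ML codeword w.h.p.\ using $O(L)$ extensions on average. Yet a causal admissible search must extend almost all of the $L2^{km}$ nodes to confirm that answer. A better codeword is very unlikely to exist, but such a search cannot distinguish the typical situation from one in which a typical code contains such a codeword.

The optimality of $\gamma_*$ extends to all algorithms under the LPN assumption. The optimality of $\gamma_1$ and of $\cE(\mu)$ is proved only for causal evaluation functions. Bidirectional searches and supercode heuristics \cite{SC} use later taps, and might lower the average effort between the two thresholds. Time-invariant codes, specially structured codes, and the behavior exactly at the thresholds are not covered.

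\section*{Appendix}

Maximizing first over the conditional law of $v$, and then over the law of $\xi$ by the Gibbs variational principle, gives
\begin{equation}\label{eq:gibbs}
\begin{aligned}
A(\rho,\theta)&=\max_Q\{\rho g(Q)-\theta c(Q)-D(Q)\},\\
B(\theta,\tau)&=\max_Q\{\tau(\E_Qv-\delta)-\theta c(Q)-D(Q)\}.
\end{aligned}
\end{equation}
In particular, $A$ and $B$ are convex. Both vanish at the origin.

\begin{proposition}\label{prop:E}
The minimum in \eqref{eq:E} is attained, and the following hold.
\begin{enumerate}
\item[(a)] $\mu_*>z$ and $\mu_*>\mu_0$.
\item[(b)] If $\mu>\mu_C$, then $A(s,2\mu s)<0$ for all small $s>0$.
\item[(c)] If $\mu>\mu_*$, strict triples exist, $\cE(\mu)$ is the infimum of the objective over them, and $\cE(\mu)<\kappa$.
\item[(d)] There is a finite $\mu_1>\mu_*$ with $\cE>0$ on $(\mu_*,\mu_1)$ and $\cE<0$ on $(\mu_1,\infty)$.
\end{enumerate}
\end{proposition}

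\begin{IEEEproof}
The origin is feasible. The functions $A$ and $B$ are jointly continuous in their arguments and $\mu$. For $\rho\le1$,
\[
A\ge\theta^2/2-\theta\mu-\ln2,\qquad B\ge\tau(1-\delta)-\theta\mu .
\]
So the feasible sets are compact and locally uniformly bounded in $\mu$. Hence the minimum is attained and $\cE$ is lower semicontinuous.

(a) Sampford's inequality \cite{Sam} states that $\varphi(z)/\Phi(-z)>(3z+\sqrt{z^2+8})/4$ for $z>0$. It gives $\mu_*^2>z^2+1/2$, and therefore
\[
q:=e^{-\mu_*^2/2}<e^{-1/4}\sqrt{2\pi}\,\delta\mu_*<2\delta\mu_* .
\]
We must show that $\ln(1+q)<h(\delta)$. Put $y=(1-\delta)q/\delta<2\mu_*$. If $y\le1$, then $\ln(1+q)\le-\ln(1-\delta)<h(\delta)$. If $y>1$, then $\mu_*>1/2$ and
\begin{align*}
\ln(1+q)-h(\delta)&=\ln\bigl(1+\delta(y-1)\bigr)+\delta\ln(q/y)\\
&\le\delta\bigl(y-1-\ln y-\mu_*^2/2\bigr)\\
&<\delta\bigl(2\mu_*-1-\ln(2\mu_*)-\mu_*^2/2\bigr).
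\end{align*}
The function $2s-1-\ln(2s)-s^2/2$ is nonincreasing and equals $-1/8$ at $s=1/2$. So the last expression is negative.

(b) The derivative at $s=0$ is $\E\ln(1+e^{-2\mu\xi})-h(\delta)<0$.

(c) Put $\lambda_0=\mu-z>0$. By \eqref{eq:quantile}, the derivative of $B(s,\lambda_0s)$ at $s=0$ is
\[
\E(\lambda_0-\xi)^+-\lambda_0\delta=-\delta(\mu-\mu_*)<0 .
\]
So $(s,2\mu s,2\mu\lambda_0s)$ is strict for small $s$, and its objective is below $\kappa$. By convexity, any mixture of this triple, with positive weight, and a minimizer is strict. Letting the weight tend to zero proves the claim.

(d) A feasible triple with $\theta=0$ must be the origin, since $A(\rho,0)=\rho\kappa$ and $B(0,\tau)=\tau(1-\delta)$. At $\mu=\mu_*$, identity \eqref{eq:quantile} gives $\E(\tau-\theta\xi)^+\ge\tau\delta$. The strict form of Jensen's inequality then gives $B>0$ whenever $\theta>0$. Thus $\cE(\mu_*)=\kappa$.

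For large $\mu$, the triple $(1,1,1)$ is feasible with negative objective. By lower semicontinuity there is a least $\mu_1>\mu_*$ with $\cE(\mu_1)\le0$. A minimizer at $\mu_1$ has $\theta>0$. As $\mu$ increases, its value of $A$ does not increase and its value of $B$ strictly decreases. Hence $\cE(\mu)<0$ for $\mu>\mu_1$.
\end{IEEEproof}

\begin{proposition}\label{prop:dual}
If $\mu>\mu_*$ and $0<\cE'<\cE(\mu)$, then \eqref{eq:primal} has a solution with $\ell_1>0$, $\ell_2\ge1$ and
\[
\ell_1D(Q_1)+\ell_2D(Q_2)<\kappa-\cE' .
\]
\end{proposition}

\begin{IEEEproof}
Let $\mathcal K\subset\mathbb R^4$ consist of the points that are coordinatewise at most
\[
\Bigl(-\ell_1D(Q_1)-\ell_2D(Q_2),\ \ \ell_1g(Q_1),\ \ -\ell_1c(Q_1)-\ell_2c(Q_2),\ \ \ell_2(\E_{Q_2}v-\delta)\Bigr)
\]
for some $Q_1,Q_2$, $\ell_1\ge0$ and $\ell_2\ge1$. This set is convex. Indeed, mix the laws with weights proportional to the weighted lengths, and use that $D$ is convex, $g$ is concave, and the other functionals are linear.

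We claim that some point of $\mathcal K$ strictly exceeds $(\cE'-\kappa,\kappa,0,0)$ in every coordinate. Otherwise, separation of convex sets gives a nonzero vector $(\nu,\rho,\theta,\tau)\ge0$ whose inner product with each point of $\mathcal K$ is at most $\nu(\cE'-\kappa)+\rho\kappa$.

Taking $\xi\sim N(-1,1)$ and an independent fair bit $v$ in both laws, with $\ell_1=\ell_2\to\infty$, sends the last three coordinates to $+\infty$. Hence $\nu>0$, and we may take $\nu=1$. By \eqref{eq:gibbs},
\[
\ell_1A(\rho,\theta)+\ell_2B(\theta,\tau)\le\cE'-\kappa(1-\rho)\qquad\text{for all }\ell_1\ge0,\ \ell_2\ge1 .
\]
Thus $A\le0$, $B\le0$ and $\kappa(1-\rho)+B\le\cE'$. If $\rho\le1$, this contradicts $\cE'<\cE(\mu)$. If $\rho>1$, convexity makes $(1,\theta/\rho,\tau/\rho)$ feasible with nonpositive objective, which is again a contradiction. The claim follows.

The claim gives everything except $\E_{Q_2}v\le1/2$. Note that $D(Q_2)<\kappa$ and $\Phi(-\mu)<\delta$. Suppose $Q_2(\xi<0)\ge1/2$. With $s=1-2\delta$, the data-processing inequality would give
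\[
D(Q_2)\ge-\tfrac12\ln\bigl(4\delta(1-\delta)\bigr)=\sum_{i\ge1}\frac{s^{2i}}{2i}\ge\sum_{i\ge1}\frac{s^{2i}}{2i(2i-1)}=\ln2-h(\delta)=\kappa .
\]
So $Q_2(\xi<0)<1/2$. If $\E_{Q_2}v>1/2$, reset $v$ to zero on part of the event $\{\xi\ge0\}$ until its mean is $1/2$. This leaves $D(Q_2)$ unchanged and does not increase $c(Q_2)$.
\end{IEEEproof}

\end{document}
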